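# THE AVERAGE PROCEDURE IS THE ONLY ADMISSIBLE RULE IN SEAL'S CLASS FOR NORMAL MEANS WITH KNOWN VARIANCE AND LINEAR LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-empty subset is to be selected from $k\ge3$ normal populations with a common known variance and a common fixed sample size. Each selected population contributes $\ell(\theta_{[k]}-\theta_i)$ to the loss, where $\ell$ is non-decreasing, negative at $0$ and eventually positive. We show that Seal's average procedure is proper Bayes and admissible for every such loss. Suppose also that $\ell$ is continuous at $0$ and that $u^{-1}\log\ell(u)$ has a finite limit, as for the linear loss. Then every other member of Seal's class, including Gupta's maximum means procedure, can be strictly improved at all parameter points simultaneously. The improvement is not explicit. If the limit is infinite, Gupta's procedure is a limit of Bayes rules.

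## 1. Introduction and Summary.

Let $X_1,\dots,X_k$ be the means of independent samples of size $n$ from normal populations with unknown means $\theta_1,\dots,\theta_k$ and a common known variance. A rule, possibly randomized, selects a non-empty subset $s$ of $[k]=\{1,\dots,k\}$. We write $\theta_{[1]}\le\dots\le\theta_{[k]}$ for the ordered means, and likewise for other vectors. The loss is additive:

$$L(\theta,s)=\sum_{i\in s}\ell_i(\theta),\qquad \ell_i(\theta)=\ell(\Delta_i),\qquad \Delta_i=\theta_{[k]}-\theta_i. \tag{1.1}$$

Throughout we assume that

$$\ell:[0,\infty)\to\mathbb R\ \text{ is non-decreasing},\qquad \ell(0)<0,\qquad \ell(u)>0\ \text{ for large } u. \tag{1.2}$$

The leading example is the linear loss $\ell(u)=u-\varepsilon$, $\varepsilon>0$, of Miescke (1978).

The class of Seal (1955) consists, for known variance, of the rules

$$i\in S_{c,d}(x)\quad\text{iff}\quad x_i\ge\sum_{r=1}^{k-1}c_r\,x^{(i)}_{[r]}-d. \tag{1.3}$$

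Here $x^{(i)}$ is $x$ without its $i$-th coordinate, the weights $c_r\ge0$ sum to one, and $d>0$. Equal weights give the *average procedure* of Seal (1955, 1957). The choice $c_{k-1}=1$ gives the *maximum means procedure* of Gupta (1956, 1965).

Comparisons of these two rules have generally favored Gupta's. Deely and Gupta (1968) compared their expected subset sizes, and Berger (1979) proved a minimax property of Gupta's rule. Chernoff and Yahav (1977) and Gupta and Hsu (1978) found by simulation that it performs nearly as well as certain Bayes rules. Bjørnstad (1984) showed that no other member of Seal's class can be consistent.

The closest earlier work is Miescke (1978), who looked for a model in which Gupta's rule is close to a Bayes rule. For normal priors and a class of additive losses, he obtained it as the limit of the Bayes rules when $n\to\infty$. He also showed that the average procedure is Bayes for a loss which compares $\theta_i$ with the average of the means. He regarded that loss as unrealistic and counted the result against the procedure.

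We keep $n$ and the loss fixed and allow all priors. The roles of the two procedures are then reversed. To state the result, let

$$\kappa=\lim_{u\to\infty}u^{-1}\log\ell(u)\in[0,\infty].$$

Any hypothesis on $\kappa$ includes the existence of this limit. Linear, polynomial and bounded losses have $\kappa=0$. Our negative results also use the condition

$$\ell(0)+(k-1)\,\ell(0+)<0. \tag{1.4}$$

It holds whenever $\ell$ is continuous at $0$. For the loss $\ell(u)=\gamma-I\{u=0\}$, which is equivalent to that of Bratcher and Bhalla (1974), it means $\gamma<1/k$.

We call $S$ a *limit of Bayes rules* if there are Bayes rules $S_m$, for proper priors and with finite Bayes risks, such that for almost every $x$ we have $S_m(x)=S(x)$ for all large $m$.

**Theorem 1.** *Let $k\ge3$, $n$ and $d>0$ be fixed, and let $\ell$ satisfy (1.2).*

*(i) The average procedure is the unique Bayes rule for a prior with $2^k-1$ support points. In particular it is admissible.*

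*(ii) Assume (1.4). Suppose that $\kappa<\infty$ and the weights are not all equal, or that $c_r>c_{r+1}$ for some $r$. Then $S_{c,d}$ is not a limit of Bayes rules, and some translation-invariant randomized rule has strictly smaller risk at every $\theta\in\mathbb R^k$.*

*(iii) Suppose that $c_1\le\dots\le c_{k-1}$. If $\kappa=\infty$, then $S_{c,d}$ is a limit of Bayes rules. If*

$$\limsup_{u\to\infty}u^{-2}\log\ell(u)=\infty, \tag{1.5}$$

*then $S_{c,d}$ is admissible, and Gupta's procedure is the unique Bayes rule for a proper prior.*

Thus the average procedure is the only admissible member of Seal's class under the linear loss, and also under every loss in Theorem 7 of Miescke (1978). When (1.4) holds and $\kappa$ exists, Gupta's procedure is a limit of Bayes rules if and only if $\kappa=\infty$. The slippage rules of Studden (1967) also approach Gupta's rule, but there the loss has to change along the sequence.

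Part (i) is proved in Section 2. In Section 3 we derive part (ii) from a general criterion, which also applies to step-down procedures, to a non-additive loss and to unequal variances. We further show that, for $\kappa<\infty$, no monotone rule improves on Gupta's. Part (iii) is proved in Section 4. The appendix contains the separation argument which produces the improved rules.

Passing to the limit in normalized Laplace transforms of priors is a classical method; see Birnbaum (1955) and Farrell (1968). Lemma 4 below is related to the conditioning argument of Matthes and Truax (1967). Cohen and Sackrowitz (2005) used necessary properties of Bayes rules to prove inadmissibility in multiple testing. The main new steps here are the factorization (2.2) and Lemma 2, which carries the convergence of the transforms across the boundary of a selection region.

## 2. The Average Procedure Is Bayes.

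A change of scale preserves all our hypotheses, so we assume $X\sim N(\theta,I)$. Let $e_1,\dots,e_k$ be the unit vectors, let $\mathbf 1=\sum e_j$, and let $V=\{x:\sum x_j=0\}$. For a rule $\phi$, let $\phi_i(x)$ be the probability of selecting $i$ and let $R(\theta,\phi)$ be the risk. Priors are non-zero finite measures, since their normalization is irrelevant.

Write a prior on $V$ as $\tau(d\theta)=e^{|\theta|^2/2}\mu(d\theta)$, and put

$$h_i(x)=\int\ell_i(\theta)\,e^{\theta\cdot x}\,\mu(d\theta)\in(-\infty,\infty]. \tag{2.1}$$

The Bayes risk of $\phi$ is $\sum_iE_0[\phi_i(X)h_i(X)]$, with $0\cdot\infty=0$. Suppose that, for a non-randomized rule $S$ and almost every $x$, we have $h_i(x)<0$ when $i\in S(x)$ and $h_i(x)>0$ otherwise. Then $S$ has finite Bayes risk and is the unique Bayes rule up to null sets. Hence it is admissible.

**Theorem 2.** *Let $k\ge2$ and $\delta_1,\dots,\delta_k>0$, and let $\ell$ satisfy (1.2). The rule which selects $i$ iff $x_i\ge\bar x-\delta_i$ is the unique Bayes rule for a prior with $2^k-1$ support points.*

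Proof: Put $\alpha=-\ell(0)$. Choose $u$ so large that $\beta=\ell(u)>0$ and

$$Z=(\beta/\alpha)^k\exp\Big(u\sum_j\delta_j\Big)>\beta/\alpha .$$

This is possible because $\ell(u)$ stays away from zero as $u\to\infty$.

For each non-empty proper subset $A$ of $[k]$, let $\mu$ give mass $\prod_{j\in A}\big((\beta/\alpha)e^{u\delta_j}\big)$ to the point

$$\theta_A=u\Big(\sum_{j\in A}e_j-\frac{|A|}{k}\mathbf 1\Big).$$

Let $\mu$ give mass $Z-\beta/\alpha$ to the origin. At $\theta_A$ we have $\ell_i=-\alpha$ for $i\in A$ and $\ell_i=\beta$ for $i\notin A$.

Put $\zeta_j=(\beta/\alpha)e^{u(x_j-\bar x+\delta_j)}$. Then $\prod_j\zeta_j=Z$ for every $x$. The origin contributes $\beta-\alpha Z$ to $h_i$, which supplies exactly the terms $A=\emptyset$ and $A=[k]$ in the following sums:

$$\begin{aligned}h_i(x)&=\beta\sum_{A\not\ni i}\ \prod_{j\in A}\zeta_j-\alpha\sum_{A\ni i}\ \prod_{j\in A}\zeta_j\\&=\beta\big(1-e^{u(x_i-\bar x+\delta_i)}\big)\prod_{j\ne i}(1+\zeta_j).\end{aligned} \tag{2.2}$$

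So $h_i$ has the required signs, and the theorem follows.

The choice $\delta_i=(k-1)d/k$ gives Theorem 1(i).

**Example 1.** For the linear loss one may always take $u=2\varepsilon$, since then $\alpha=\beta$. Apart from its atom at equal means, the prior divides the populations into a good group and a bad group which lie $2\varepsilon$ apart.

## 3. Rules Which Are Not Limits of Bayes Rules.

In this section $k\ge3$, and $S$ is a non-randomized translation-invariant rule.

**Definition 1.** Let $r_m(x,s)$ be the posterior expected loss of $s$ under a prior $\tau_m$. We call $S$ *almost Bayes* if the priors $\tau_1,\tau_2,\dots$ on $\mathbb R^k$ can be chosen so that, for almost every $x$, the value $r_m(x,S(x))$ is finite for large $m$ and

$$r_m(x,S(x))-\min_s r_m(x,s)\to0. \tag{3.1}$$

Every limit of Bayes rules is almost Bayes. The following variant of the necessary condition of Stein (1955) is proved in the appendix.

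**Lemma 1.** *Let $L(\theta,s)$ be any real-valued measurable translation-invariant loss. If $S$ is not almost Bayes, then some translation-invariant randomized rule has strictly smaller risk at every $\theta$.*

For Lemmas 2–4, suppose that $S$ is almost Bayes for the loss (1.1). Suppose also that $S=[k]$ on an open connected set $H\subset V$ which contains $0$.

By Fubini's theorem there is a number $t_0$ such that (3.1) holds at $x+t_0\mathbf 1$ for almost every $x\in V$. From now on we work in $V$. Let the probability measure $\mu_m$ be the projection onto $V$ of the $m$-th posterior at $t_0\mathbf 1$. Put

$$\Lambda_m(x)=\int e^{\theta\cdot x}d\mu_m,\qquad \rho_{m,i}(x)=\Lambda_m(x)^{-1}\int\ell_i\,e^{\theta\cdot x}d\mu_m .$$

Then $\rho_{m,i}(x)$ is the posterior expectation of $\ell_i$ at $x+t_0\mathbf 1$. Deleting or adding one index in (3.1) gives, for almost every $x$,

$$\begin{aligned}\limsup_m\rho_{m,i}(x)&\le0&&\text{if } i\in S(x)\text{ and }|S(x)|\ge2,\\ \liminf_m\rho_{m,i}(x)&\ge0&&\text{if } i\notin S(x).\end{aligned} \tag{3.2}$$

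Define

$$C=\operatorname{int}\Big\{x:\limsup_m\Lambda_m(x)<\infty\Big\},$$

$$C_i=\operatorname{int}\Big\{x:\limsup_m\int(1+|\ell_i|)e^{\theta\cdot x}d\mu_m<\infty\Big\}.$$

Clearly $C_i\subseteq C$. The sets in braces are convex. So a point belongs to $C$ or $C_i$ as soon as the corresponding bound holds almost everywhere near it.

We say that an index $a$ is *retained near $x$* if $a\in S$ and $|S|\ge2$ almost everywhere in a neighborhood of $x$.

**Lemma 2.**

*(a) If $a$ is retained near $x$, and $x+t(e_a-e_b)\in C$ for some $b$ and some $t\ge0$, then $x\in C_a$.*

*(b) $H\subseteq C_i$ for every $i$.*

*(c) If $\kappa<\infty$, then $x\in C_i$ iff $x+\kappa(e_j-e_i)\in C$ for all $j\in[k]$.*

Proof: Fix $u_0$ with $\ell(u_0)>0$. Let $y$ satisfy (3.2), with $a\in S(y)$ and $|S(y)|\ge2$. For large $m$ we have $\rho_{m,a}(y)\le\ell(u_0)/2$. Since $\ell_a\ge\ell(0)$, the posterior expectation of $|\ell_a|$ at $y$ is then at most $\ell(u_0)/2+2|\ell(0)|$. Moreover, the posterior probability of $\{\Delta_a\le u_0\}$ is at least

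$$p=\frac{\ell(u_0)}{2(\ell(u_0)-\ell(0))}>0.$$

Let $w=\sum_b t_b(e_a-e_b)$ with all $t_b\ge0$. On $\{\Delta_a\le u_0\}$ we have $\theta\cdot w\ge-u_0\sum t_b$, and so

$$\Lambda_m(y+w)\ge p\,e^{-u_0\sum t_b}\Lambda_m(y).$$

Together these bounds give a constant $K_w$ such that

$$\int(1+|\ell_a|)e^{\theta\cdot y}d\mu_m\le K_w\Lambda_m(y+w)\quad\text{for all large } m. \tag{3.3}$$

Applying this to almost every $y$ near $x$ proves (a).

For (b), fix $a$ and consider the non-empty open set of $y\in H$ with $y_b>0$ for all $b\ne a$. There we may take $w=-y$ in (3.3). As $\Lambda_m(0)=1$, it follows that $H$ meets $C$.

The vectors $e_a-e_b$ span $V$, so any two points of $H$ are joined by a polygonal path in $H$ whose edges are parallel to such vectors. Part (a) carries membership in $C$ from each vertex to the next. Thus $H\subseteq C$, and (a) with $t=0$ gives (b).

For (c), note that for every $\eta>0$ there is a constant $K$ with

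$$1+|\ell_i|\le K\sum_je^{(\kappa+\eta)(\theta_j-\theta_i)}.$$

As $C$ is open, a small $\eta$ gives the "if" part.

The converse is trivial for $\kappa=0$. For $0\le t<\kappa$ we have $e^{t(\theta_j-\theta_i)}\le K_t(1+|\ell_i|)$. If $x\in C_i$, every point near $x+\kappa(e_j-e_i)$ has the form $y+t(e_j-e_i)$ with $y\in C_i$ and $0\le t<\kappa$. This completes the proof.

Put $g_i(\theta)=\max_{j\ne i}\theta_j-\theta_i$ and $u^*=\inf\{u:\ell(u)>0\}$.

**Lemma 3.** *Assume (1.4). There are an index $i$ and a non-zero finite signed measure $\nu$ on $V$ such that*

$$\nu\le0\ \text{ on }\{g_i<u^*\},\qquad \nu\ge0\ \text{ on }\{g_i>u^*\}. \tag{3.4}$$

*The transform $h(x)=\int e^{\theta\cdot x}d\nu$ converges absolutely and is continuous on $C_i$. It satisfies $h\le0$ on $H$, and $h\ge0$ almost everywhere on $\{x\in C_i:S(x)=[k]\setminus\{i\}\}$.*

Proof: If $x\in C_i$, then for some $\eta>0$

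$$\limsup_m\int(1+|\ell_i|)\,e^{\theta\cdot x+\eta|\theta|}d\mu_m<\infty. \tag{3.5}$$

Indeed, for small $\eta$ the function $e^{\eta|\theta|}$ is bounded by a finite sum of terms $e^{\theta\cdot w}$ with $x+w\in C_i$.

Since $0\in C_i$ for all $i$, (3.5) gives tightness. Along a subsequence, $\mu_m$ converges weakly to a probability measure $\mu$, and the positive and negative parts of each $\ell_i\mu_m$ converge weakly. Let $\nu_i$ be the resulting limit of $\ell_i\mu_m$.

By (3.5) the Laplace transforms converge on $C_i$. Hence (3.2) gives the stated signs of the transform of $\nu_i$. The two sets in (3.4) are open, and every $\ell_i\mu_m$ has the stated signs on them. So $\nu_i$ satisfies (3.4).

It remains to show that some $\nu_i$ is non-zero. By (1.2) and (1.4), we can choose $\eta'>0$ with

$$\chi=\ell(0)+(k-1)\ell(\eta')^+<0.$$

The functions $\omega_i=(\eta'-\Delta_i)^+$ are bounded and continuous. Since some $\Delta_i$ is always zero, $\sum_i\omega_i\ell_i\le\eta'\chi$ everywhere. Therefore $\sum_i\int\omega_i\,d\nu_i\le\eta'\chi<0$, which proves the lemma.

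The next lemma says that one flat piece of the zero set of $h$ determines its sign on all of $C_i$.

**Lemma 4.** *Let $i,\nu,h$ be as in Lemma 3. Let $z\in C_i$, and let $v\in V$ satisfy $v_i<v_j$ for all $j\ne i$. If $h$ vanishes near $z$ on the hyperplane $v\cdot(x-z)=0$, then*

$$\operatorname{sgn}h(x)=\operatorname{sgn}\big(v\cdot(x-z)\big)\quad\text{for all } x\in C_i .$$

Proof: Write $\theta=\xi+sv$ with $\xi\in V\cap v^\perp$, and put $\tilde\nu=e^{\theta\cdot z}\nu$. For small $w\in V\cap v^\perp$ we have $\int e^{\xi\cdot w}d\tilde\nu=h(z+w)=0$. By the uniqueness theorem for Laplace transforms,

$$\int f(\xi)\,d\tilde\nu=0\quad\text{for every bounded Borel function } f. \tag{3.6}$$

The function $s\mapsto g_i(\xi+sv)$ is strictly increasing, and it equals $u^*$ at

$$s^*(\xi)=\min_{j\ne i}\frac{u^*-\xi_j+\xi_i}{v_j-v_i}.$$

By (3.4), $\tilde\nu\le0$ where $s<s^*(\xi)$ and $\tilde\nu\ge0$ where $s>s^*(\xi)$.

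Now let $x\in C_i$, $w=x-z$ and $t=v\cdot w$. By (3.6), for every $N>0$,

$$\begin{aligned}\int_{|\xi|\le N}e^{\theta\cdot x}d\nu&=\int_{|\xi|\le N}e^{\xi\cdot w}\big(e^{ts}-e^{ts^*(\xi)}\big)\,d\tilde\nu\\&=\operatorname{sgn}(t)\int_{|\xi|\le N}e^{\xi\cdot w}\big|e^{ts}-e^{ts^*(\xi)}\big|\,d|\tilde\nu|.\end{aligned}$$

The left side tends to $h(x)$ as $N\to\infty$. If $t\ne0$, the last integral has a positive limit unless $\tilde\nu$ is carried by the graph $s=s^*(\xi)$. But $\theta\mapsto\xi$ maps that graph homeomorphically onto $V\cap v^\perp$. So in the exceptional case (3.6) would give $\nu=0$. This proves the lemma.

**Definition 2.** A pair $(z,v)\in V\times V$ is an *exit for $i$* from $H$ if $v_i<v_j$ for all $j\ne i$ and, for all $x\in V$ near $z$,

$$v\cdot(x-z)<0\ \Rightarrow\ x\in H,\qquad v\cdot(x-z)>0\ \Rightarrow\ S(x)=[k]\setminus\{i\}.$$

Its *hyperplane* is $\{x\in V:v\cdot(x-z)=0\}$.

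Put $p_i=(k-1)^{-1}\sum_{j\ne i}e_j-e_i$. Up to a common translation, moving in the direction $p_i$ lowers $x_i$ and leaves the other coordinates fixed.

**Theorem 3.** *Let $k\ge3$ and assume (1.2) and (1.4). Let $S$ be non-randomized and translation-invariant, with $S=[k]$ on an open connected set $H\subset V$ containing $0$. Suppose that every $i$ has two exits with different hyperplanes, each of which satisfies one of the following conditions:*

*(E.1) $z$ lies in the convex hull of $H$.*

*(E.2) $\kappa<\infty$, the numbers $v_j$, $j\ne i$, are not all equal, and $S\supseteq[k]\setminus\{i\}$ almost everywhere near $z+\kappa p_i$.*

*Then $S$ is not almost Bayes, and some translation-invariant randomized rule has strictly smaller risk at every $\theta$.*

Proof: Suppose that $S$ is almost Bayes, and take $i$ and $h$ from Lemma 3. We first show that $z\in C_i$ for each of the two exits. Under (E.1) this follows from Lemma 2(b) and convexity.

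Under (E.2), choose $a,b\ne i$ with $v_a<v_b$. For small $t>0$ the point $y=z+t(e_a-e_b)$ lies in $H$, and hence in $C_i$. By Lemma 2(c), all the points $y+\kappa(e_j-e_i)$ lie in $C$. Averaging over $j\ne i$ gives $y+\kappa p_i\in C$.

Put $z'=z+\kappa p_i$, so that $z'+t(e_a-e_b)\in C$. Since $k\ge3$, every $l\ne i$ is retained near $z'$. Lemma 2(a) first gives $z'\in C$, and then, with $t=0$, gives $z'\in C_l$ for all $l\ne i$. By Lemma 2(c),

$$z'+\kappa(e_j-e_l)\in C\qquad(j\in[k],\ l\ne i).$$

Averaging over $l$ yields $z+\kappa(e_j-e_i)\in C$ for all $j$. Another use of Lemma 2(c) shows that $z\in C_i$.

Near $z$ we have $h\le0$ on one side of the hyperplane of the exit and $h\ge0$ on the other. So $h$ vanishes on that hyperplane near $z$. By Lemma 4, the zero set of $h$ in $C_i$ is the intersection of $C_i$ with the hyperplane.

This applies to both exits. But two different hyperplanes cannot have the same non-empty intersection with an open set. Thus $S$ is not almost Bayes, and Lemma 1 completes the proof.

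Proof of Theorem 1(ii): Let $H$ be the subset of $V$ on which all $k$ inequalities (1.3) are strict. It is open and star-shaped about $0$.

Fix $i$. Choose distinct numbers $z_j$, $j\ne i$, with range less than $d$. Put $z_i=\sum_rc_rz^{(i)}_{[r]}-d$, and translate $z$ into $V$. Then $z_i$ is the smallest coordinate, and every other coordinate exceeds $z_{[k]}-d$. So the inequalities (1.3) for the indices $j\ne i$ are strict at $z$, and they remain strict when $z_i$ is lowered.

Let $v_i=-1$, and let $v_j=c_r$ if $z_j$ has rank $r$ in $z^{(i)}$. Then $(z,v)$ is an exit for $i$. If $\kappa<\infty$ and the weights are not all equal, it satisfies (E.2). Interchanging two coordinates which carry different weights gives a second such exit with a different hyperplane.

Now suppose instead that $c_r>c_{r+1}$. Make the same construction, but let the coordinates $a,b$ of ranks $r,r+1$ be tied. For small $t>0$, passing to $z\pm t(e_a-e_b)$ lowers the threshold for $i$ by $t(c_r-c_{r+1})$. Both points therefore lie in $H$, so $z$ lies in the convex hull of $H$, which is open. Break the tie slightly in either direction and readjust $z_i$. This gives two exits with different hyperplanes which satisfy (E.1).

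In both cases Theorem 3 applies, and the proof is complete.

The criterion reaches beyond Seal's class. Given $d_2,\dots,d_k>0$, a *step-down procedure* eliminates the smallest of the $r$ remaining sample means as long as their range exceeds $d_r$; see Broström (1981) for procedures of this kind. We call a rule *strictly dominated* if some randomized rule has smaller risk at every $\theta$.

**Corollary 1.** *Let $k\ge3$ and assume (1.2), (1.4) and $\kappa<\infty$. Then every step-down procedure is strictly dominated.*

Proof: Take $H=\{x_{[k]}-x_{[1]}<d_k\}$. Choose distinct $z_l$, $l\ne i$, with range less than $\min(d_{k-1},d_k)$. Let $z_j$ be the largest of them, and put $z_i=z_j-d_k$. After centering, $(z,e_j-e_i)$ is an exit satisfying (E.2). Any $j\ne i$ can be used, so Theorem 3 applies.

**Corollary 2.** *Let $k\ge3$, and consider the non-additive loss*

$$L(\theta,s)=\gamma|s|+\theta_{[k]}-\max_{j\in s}\theta_j,\qquad\gamma>0,$$

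*of Goel and Rubin (1977). Then every member of Seal's class with unequal weights, and every step-down procedure, is strictly dominated.*

Proof: We repeat the proof of Theorem 3 with $\kappa=0$ and the exits found above. For $a\in s$ and $|s|\ge2$ we have $L(\theta,s)-L(\theta,s\setminus\{a\})=\gamma-G$, where $G=(\theta_a-\max_{b\in s\setminus\{a\}}\theta_b)^+$. For $s=S(y)$, (3.1) shows that the posterior expectation of $G$ at $y$ is eventually at least $\gamma/2$.

If $w=\sum_{b\in s\setminus\{a\}}t_b(e_a-e_b)$ with $t_b\ge0$, then $e^{\theta\cdot w}\ge G\sum t_b$. Hence $\Lambda_m(y)\le K_w\Lambda_m(y+w)$ for large $m$. Only such vectors $w$ were needed to put $H$ and the exit points into $C$.

Now replace $\ell_i$ by $L(\theta,[k])-L(\theta,[k]\setminus\{i\})=\gamma-(-g_i)^+$. This function is continuous and grows at most linearly, so $C_i=C$ and $\nu_i=\ell_i\mu$. It equals $\gamma$ when $\theta_i$ is the smallest mean, so some $\nu_i$ is non-zero. Thus Lemma 3 holds with $u^*=-\gamma$, and the rest of the proof is unchanged.

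**Corollary 3.** *Let $k\ge3$, and let $X_j\sim N(\theta_j,q_j)$ be independent with known $q_j>0$. Let $\bar x_q$ be the mean of $x$ with weights proportional to $1/q_j$. Assume (1.2).*

*(a) For any $d_1,\dots,d_k>0$, the rule which selects $i$ iff $x_i\ge\bar x_q-d_i$ is proper Bayes and admissible.*

*(b) Assume also (1.4) and $\kappa=0$. For any $d>0$, the rule of Gupta and Huang (1976), which selects $i$ iff $x_i\ge x_j-d\sqrt{q_i+q_j}$ for all $j\ne i$, is strictly dominated.*

Proof: Put $y_j=(x_j-\bar x_q)/q_j$. Then $y\in V$, and translation-invariant rules are functions of $y$. Also

$$\sum_j\theta_jx_j/q_j=\theta\cdot y+\bar x_q\sum_j\theta_j/q_j .$$

So the preceding arguments, and that of the appendix, apply in the coordinates $y$, on slices where $\bar x_q$ is constant. For (a), use (2.2) with $\delta_i=d_i/q_i$, after translating the support points into the hyperplane $\sum\theta_j/q_j=0$.

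For (b), put $d_{ab}=d\sqrt{q_a+q_b}$ and $H=\{|x_a-x_b|<d_{ab}\text{ for all }a\ne b\}$. Given $j\ne i$, take

$$x_j=0,\qquad x_i=-d_{ij},\qquad x_l=-\frac{d_{ij}\sqrt{q_j}}{\sqrt{q_i}+\sqrt{q_j}}\quad(l\ne i,j).$$

Then $|x_l-x_j|<d\sqrt{q_j}$ and $|x_l-x_i|<d\sqrt{q_i}$, so only the constraint $x_j-x_i\le d_{ij}$ is active. In the coordinates $y$ this is an exit for $i$, and its normal is the projection of $q_je_j-q_ie_i$ onto $V$. It satisfies (E.2), and different $j$ give different hyperplanes. This proves (b).

A rule is *monotone* if each $\phi_i$ is non-decreasing in $x_i$ and non-increasing in the other coordinates. The Bayes rules for exchangeable normal priors can be taken to be monotone (Miescke (1978), Theorem 6). An improvement on Gupta's procedure cannot be found among such rules.

**Theorem 4.** *Let $k\ge3$ and assume (1.2) and $\kappa<\infty$. A monotone rule whose risk nowhere exceeds that of Gupta's procedure equals it almost everywhere. Hence, if (1.4) also holds, the monotone rules do not form an essentially complete class.*

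Proof: Let $\phi$ be such a rule. For $i=1,2$, let $\phi_i^*(x_1,x_2)$ be the limit of $\phi_i$ as $x_3,\dots,x_k\to-\infty$. Then $\phi_i\le\phi_i^*$. Let $\psi_1,\psi_2$ be the selection indicators of Gupta's rule for the first two populations alone.

Take $\theta_3=\dots=\theta_k=-t$ and let $t\to\infty$. The indices $j\ge3$ eventually contribute a non-negative amount to the risk of $\phi$. Each contributes at most $\ell(\Delta_j)\Phi((d-\Delta_j)/\sqrt2)\to0$ to the risk of Gupta's rule, where $\Phi$ is the standard normal distribution function. Hence

$$\sum_{i=1}^2\ell_i(\theta_1,\theta_2)\,E_{\theta_1,\theta_2}(\phi_i^*-\psi_i)\le0\quad\text{for all }\theta_1,\theta_2.$$

For two populations, Gupta's rule is the average procedure. Integrating against the prior of Theorem 2 gives $\sum_iE_0[h_i(\phi_i^*-\psi_i)]\le0$. Both integrands are non-negative and $h_i\ne0$ almost everywhere. So $\phi_i^*=\psi_i$ almost everywhere.

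The same holds for every pair of populations. Thus each $\phi_i$ is, almost everywhere, at most the selection indicator of Gupta's rule. Since $\ell(0)<0$, the risk inequality at $\theta=0$ forces equality.

Finally, under (1.4), Theorem 1(ii) gives a rule which strictly dominates Gupta's. By what we have just shown, no monotone rule is as good as that one. This proves the theorem.

## 4. Rapidly Growing Loss Functions.

We now prove Theorem 1(iii). Let $c_1\le\dots\le c_{k-1}$. Let $N_i$ be the set of vectors $v$ with $v_i=-1$ whose other coordinates are a permutation of the weights. By the rearrangement inequality, $S_{c,d}$ selects $i$ exactly on

$$A_i=\{x:v\cdot x\le d\ \text{ for all } v\in N_i\}.$$

For $T>0$ put $U=T(1+c_{k-1})$. At $\theta=Tv$ with $v\in N_i$,

$$\Delta_i=U,\qquad \Delta_j\le U/2\quad(j\ne i). \tag{4.1}$$

Write $\lambda(u)=\log\max(\ell(u),1)$. Under (1.5) there is a sequence $U\to\infty$ along which

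$$M=\lambda(U)/U^2\to\infty,\qquad \lambda(u)\le1.1\,Mu^2\quad(1\le u\le U). \tag{4.2}$$

To obtain it, maximize $\lambda(u)/u^2$ over $[1,m]$ to within the factor $1.1$, and let $m\to\infty$.

**Theorem 5.** *Assume (1.2) and $c_1\le\dots\le c_{k-1}$. If $\kappa=\infty$, then $S_{c,d}$ is a limit of Bayes rules. If (1.5) holds, it is admissible.*

Proof: Let $\kappa=\infty$. There is a sequence $U\to\infty$ with $(\lambda(U)-\lambda(U/2))/U\to\infty$, because otherwise repeated halving would give $\lambda(U)=O(U)$. Along this sequence, let $\mu$ have mass $1$ at the origin and mass $e^{-Td-\lambda(U)}$ at each point $Tv$ with $v\in\bigcup_jN_j$. By (4.1), for fixed $x$,

$$h_i(x)=\ell(0)+\sum_{v\in N_i}e^{T(v\cdot x-d)}+o(1).$$

This tends to $\ell(0)<0$ in the interior of $A_i$ and to $+\infty$ outside $A_i$. The first assertion follows.

For the second we use the half-space argument of Stein (1956). Let the risk of $\phi$ nowhere exceed that of $S_{c,d}$, and put $f_i=\phi_i-I_{A_i}$.

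Suppose that some $f_i$ is positive on a non-null set. Then, for some $v\in N_i$ and $\eta>0$, it is positive on a non-null subset of $\{v\cdot x>d+\eta\}$. It is non-negative on all of $\{v\cdot x>d\}$. As $|v|^2\le2$ and $T\le U$, there is a constant $K>0$ such that, for large $T$,

$$E_{Tv}f_i\ge e^{-T^2|v|^2/2}\big(Ke^{T(d+\eta)}-e^{Td}\big)\ge e^{-U^2}.$$

Along the sequence (4.2), it follows from (4.1) that

$$R(Tv,\phi)-R(Tv,S_{c,d})\ge e^{(M-1)U^2}-k\big(|\ell(0)|+e^{0.275MU^2}\big).$$

The right side is eventually positive, which is a contradiction. Hence all $f_i\le0$ almost everywhere. The risk inequality at $\theta=0$ then gives $f_i=0$ almost everywhere, which proves the theorem.

**Theorem 6.** *Under (1.2) and (1.5), Gupta's procedure is the unique Bayes rule for a proper prior, and its Bayes risk is finite.*

Proof: Here $U=2T$. Take $T$ from the sequence (4.2), and put $\alpha=-\ell(0)$. Define

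$$w_1=e^{-Td-\lambda(2T)},\qquad w_{r+1}=\alpha^{-1}w_r\,e^{Td+\lambda(T/r)}\quad(1\le r\le k-2).$$

For each $l\in[k]$ and each non-empty $B\subseteq[k]\setminus\{l\}$, with $r=|B|$, let $\mu^T$ give mass $w_r$ to

$$\theta_{B,l}=T\Big(r^{-1}\sum_{j\in B}e_j-e_l\Big).$$

At this point $\Delta_i=0$ for $i\in B$, $\Delta_l=T(1+1/r)$, and all other gaps equal $T/r$. Also $\theta_{B,l}\cdot x=T(\bar x_B-x_l)$, where $\bar x_B$ is the mean over $B$.

By (4.2),

$$\log w_r\le\Big(-4+1.1\sum_{s<r}s^{-2}\Big)MT^2+O(T),$$

which is eventually at most $-2MT^2$. Since $|\theta_{B,l}|^2\le2T^2$, we eventually have

$$\int e^{|\theta|^2/2}d\mu^T\le1. \tag{4.3}$$

We also eventually have

$$w_r\,e^{Td+\lambda(T(1+1/r))}\le1\qquad(1\le r\le k-1). \tag{4.4}$$

For $r=1$ this is an equality. For $r\ge2$ we use $\sum_{s<r}s^{-2}+(1+1/r)^2\le3.5$. By (4.2), the logarithm of the left side is then at most $-0.15MT^2+O(T)$.

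Consider the contribution of $\mu^T$ to $h_i(x)$ for $x\in A_i$. There are fewer than $2^k$ terms with $l=i$. Each is at most $1$, by (4.4) and the inequality $\bar x_B-x_i\le d$.

If $i\notin B\cup\{l\}$, then $\bar x_{B\cup\{i\}}\ge\bar x_B-d$, and so

$$w_r\,\ell(T/r)\,e^{T(\bar x_B-x_l)}\le\alpha\,w_{r+1}\,e^{T(\bar x_{B\cup\{i\}}-x_l)}.$$

Thus the term of $(B,l)$ is offset by the negative term of $(B\cup\{i\},l)$. This pairing is one-to-one, and all remaining terms are negative. The total contribution is therefore at most $2^k$.

Choose $T_m\ge m^2$ from the sequence so that (4.3) and (4.4) hold. Let $\mu$ be $\sum_{m\ge1}2^{-m}\mu^{T_m}$ together with an atom of mass $2^{k+1}/\alpha$ at the origin. By (4.3) the corresponding prior is finite. On $A_i$ we have $h_i\le2^k-2^{k+1}<0$.

If $x\notin A_i$, then $x_j-x_i=d+\eta$ for some $j$ and some $\eta>0$. The terms with $B=\{j\}$ and $l=i$ contribute $\sum_m2^{-m}e^{T_m\eta}=\infty$. The negative part of $h_i(x)$ is finite because the prior is finite. So $h_i(x)=+\infty$, and the criterion following (2.1) completes the proof.

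**Remark.** Theorem 1 does not decide admissibility for unequal non-decreasing weights when (1.5) fails and $\kappa$ is infinite or does not exist. We have not treated unknown variances. The improved rules of Section 3 are not explicit, and we give no lower bound for the size of the improvement. Our results are therefore compatible with the high efficiency of Gupta's procedure observed in simulations.

## Appendix: Strict Improvement of Rules Which Are Not Almost Bayes.

Proof of Lemma 1: Let $\mathcal D$ be the set of randomized rules based on $X-\bar X\mathbf 1$. We regard a rule as the vector of its probabilities for the non-empty subsets, each an element of $L^\infty(V)$. Then $\mathcal D$ is convex and weak\* compact. By invariance it suffices to consider $\theta\in V$. The difference

$$D(\theta,\phi)=R(\theta,\phi)-R(\theta,S)$$

is affine and continuous in $\phi$.

Fix $\theta^0\in V$. We claim that some $\phi\in\mathcal D$ has $D(\cdot,\phi)\le0$ and $D(\theta^0,\phi)<0$. Suppose not. By compactness, for each $m$ there are finitely many points $\theta^1,\dots,\theta^N$ such that no $\phi$ satisfies

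$$D(\theta^0,\phi)+m^{-2}\le0,\qquad D(\theta^j,\phi)\le0\quad(j=1,\dots,N).$$

The vectors of left sides form a compact convex set which misses the closed negative orthant. Strict separation gives $a_0,\dots,a_N\ge0$ with

$$a_0m^{-2}+\sum_{j=0}^Na_jD(\theta^j,\phi)>0\quad\text{for all }\phi\in\mathcal D.$$

The choice $\phi=S$ shows that $a_0>0$, so we may take $a_0=1$.

Let $\tau_m$ give mass $a_j$ to $\theta^j$, and take for $\phi$ a Bayes rule for $\tau_m$. It can be chosen in $\mathcal D$ because $\tau_m$ is carried by $V$. The Bayes risk of $S$ then exceeds the minimum by at most $m^{-2}$. Since $\tau_m$ has mass at least $1$ at $\theta^0$,

$$E_{\theta^0}\Big[r_m(X,S(X))-\min_sr_m(X,s)\Big]\le m^{-2}.$$

These bounds are summable, so (3.1) holds almost everywhere. This contradicts the assumption that $S$ is not almost Bayes, and the claim follows. Call the rule it provides $\phi^{\theta^0}$.

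The loss need not be continuous in $\theta$, so consider its graph

$$\Gamma=\{(\theta,(L(\theta,s))_s):\theta\in V\},$$

a subset of a Euclidean space. The probability that a given rule selects $s$ is continuous in $\theta$. Hence each $D(\cdot,\phi)$ is continuous as a function on $\Gamma$.

The sets $\{D(\cdot,\phi^{\theta^0})<0\}$ therefore form an open cover of the separable metric space $\Gamma$. Choose a countable subcover, and mix the corresponding rules with positive weights summing to one. The mixture has $D<0$ everywhere, which proves the lemma.

## REFERENCES

[1] Berger, R. L. (1979). Minimax subset selection for loss measured by subset size. Ann. Statist. 7, 1333–1338.

[2] Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. Ann. Math. Statist. 26, 21–36.

[3] Bjørnstad, J. F. (1984). A general theory of asymptotic consistency for subset selection with applications. Ann. Statist. 12, 1058–1070.

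[4] Bratcher, T. L. and Bhalla, P. (1974). On the properties of an optimal selection procedure. Comm. Statist. 3, 191–196.

[5] Broström, G. (1981). On sequentially rejective subset selection procedures. Comm. Statist. A 10, 203–221.

[6] Chernoff, H. and Yahav, J. A. (1977). A subset selection problem employing a new criterion. Statistical Decision Theory and Related Topics II. Academic Press, 93–119.

[7] Cohen, A. and Sackrowitz, H. B. (2005). Characterization of Bayes procedures for multiple endpoint problems and inadmissibility of the step-up procedure. Ann. Statist. 33, 145–158.

[8] Deely, J. J. and Gupta, S. S. (1968). On the properties of subset selection procedures. Sankhyā Ser. A 30, 37–50.

[9] Farrell, R. H. (1968). Towards a theory of generalized Bayes tests. Ann. Math. Statist. 39, 1–22.

[10] Goel, P. K. and Rubin, H. (1977). On selecting a subset containing the best population – a Bayesian approach. Ann. Statist. 5, 969–983.

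[11] Gupta, S. S. (1956). On a decision rule for a problem in ranking means. Mimeo. Series No. 150, Inst. of Statist., Univ. of North Carolina.

[12] Gupta, S. S. (1965). On some multiple decision (selection and ranking) rules. Technometrics 7, 225–245.

[13] Gupta, S. S. and Hsu, J. C. (1978). On the performance of some subset selection procedures. Comm. Statist. B 7, No. 6.

[14] Gupta, S. S. and Huang, D.-Y. (1976). Subset selection procedures for the means and variances of normal populations: unequal sample sizes case. Sankhyā Ser. B 38, 112–128.

[15] Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. Ann. Math. Statist. 38, 681–697.

[16] Miescke, K.-J. (1978). Bayesian subset selection for additive and linear loss functions. Mimeo. Series No. 78-23, Dept. of Statist., Purdue University.

[17] Seal, K. C. (1955). On a class of decision procedures for ranking means of normal populations. Ann. Math. Statist. 26, 387–398.

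[18] Seal, K. C. (1957). An optimum decision rule for ranking means of normal populations. Calcutta Statist. Assoc. Bull. 7, 131–150.

[19] Stein, C. (1955). A necessary and sufficient condition for admissibility. Ann. Math. Statist. 26, 518–522.

[20] Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. Ann. Math. Statist. 27, 616–623.

[21] Studden, W. J. (1967). On selecting a subset of $k$ populations containing the best. Ann. Math. Statist. 38, 1072–1078.
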